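\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.16in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\DD{\boldsymbol{\Delta}}
\def\e{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Sharp Transferability Inequality for Spectral Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

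\begin{document}
\maketitle

\begin{abstract}
The transferability inequality of Levie, Huang, Bucci, Bronstein and Kutyniok compares a spectral filter on a graph with the same filter on the space that the graph discretizes. For a filter with Lipschitz constant one, the error of the filter is at most $\sqrt N$ times the error of the Laplacian, where $N$ is the number of frequencies in the band. Results of Aleksandrov and Peller point to a factor $C\log N$, with an unspecified constant $C$. We determine the optimal factor up to a bounded additive term. For real filters it lies between $\frac23\log_2N-\frac13$ and $\frac23\log_2N+2$, for every $N\geq2$. The upper bound requires no spectral gaps and does not depend on the size of the graph. The lower bound holds already for perturbations of edge weights. In particular, $\frac23\log_2N+O(1)$ is the best constant for real Lipschitz functions of $N\times N$ Hermitian matrices in the operator norm. The proof rests on a sharp inequality between the trace norm and the Shannon entropy.
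\end{abstract}

\section{Introduction}

A spectral graph filter is a scalar function $g$ applied to a graph Laplacian. One function can therefore be used on many graphs, and a convolutional network (ConvNet) built from such filters can be trained on one graph and deployed on another. This is useful only if the filter does not magnify the discrepancy between the two Laplacians too much. In this paper we compute the worst magnification that a Lipschitz filter can produce.

\subsection{The transferability inequality}

In the model of Levie et al.\ \cite{LHBBK}, a graph with Laplacian $\DD$ discretizes a space with Laplacian $\cL$, and a sampling operator $S$ maps band-limited signals on the space to signals on the graph. Suppose that the band contains $N$ distinct eigenvalues of $\cL$, and that $g$ has Lipschitz constant $D$. The core of their main theorem is the operator norm estimate
\begin{equation}\label{eq:old}
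\norm{g(\DD)S-Sg(\cL)}\leq D\sqrt N\,\norm{\DD S-S\cL}.
\end{equation}
Their worst-case bounds for pairs of graphs and for ConvNets inherit the factor $\sqrt N$, and they leave open whether it is needed.

\subsection{Stability of Lipschitz functions of operators}

Stability bounds that are independent of the dimension are available for filters with extra smoothness, such as the Cayley smoothness class \cite{LIK} or filters with a Lipschitz derivative \cite{MLK}. For merely Lipschitz functions such bounds hold in the Schatten $p$-norms, $1<p<\infty$ \cite{PS}, and the order of the constant in $p$ is known \cite{CMPS}. They fail in the operator norm, even for $g(x)=|x|$ \cite{Kato}. See \cite{APsurvey} for a survey, and \cite{Aud} for explicit bounds for special classes of functions.

The closest earlier result is due to Aleksandrov and Peller \cite[Section 11]{AP}. If $A$ and $B$ are self-adjoint and the spectrum of $A$ has $N$ points, then
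\begin{equation}\label{eq:AP}
\norm{g(A)-g(B)}\leq C(1+\log N)\,D\norm{A-B}
\end{equation}
for an absolute constant $C$, and the order $\log N$ is optimal. Thus the logarithmic \emph{order} is not a contribution of the present paper. To our knowledge, the coefficient of the logarithm has not been determined before.

One might expect this coefficient to come from triangular truncation, which underlies the classical examples with $g(x)=|x|$. Triangular truncation of $N\times N$ matrices has norm $(\frac1\pi+o(1))\ln N$ \cite{ACN}. So entrywise multiplication by $\sgn(j-k)$ has norm about $\frac2\pi\ln N\approx0.44\log_2N$. The true coefficient turns out to be larger.

\subsection{Our contribution}

\paragraph{The sharp transferability inequality.}
For real filters we replace $\sqrt N$ in (\ref{eq:old}) by $\frac23\log_2N+2$ (Theorem \ref{thm:main}). For a million frequencies the factor drops from $1000$ to less than $15.3$. The case $S=I$ gives the same explicit factor in (\ref{eq:AP}) for matrices. For complex filters the bound is multiplied by $\pi/2$.

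\paragraph{Optimality.}
No factor below $\frac23\log_2N-\frac13$ is possible, even for two weighted graphs on the same $N$ vertices (Theorem \ref{thm:lower}). Hence the optimal factor is known to within $7/3$ for all $N\geq 2$.

\paragraph{An entropy bound for the trace norm.}
We write the divided differences of a Lipschitz filter as an average of sign matrices attached to binary trees. We then bound the weighted trace norm of any such matrix by $\frac23$ times the entropy of the weights, plus a constant (Proposition \ref{prop:entropy}). The proof is an induction on the tree. Its inductive step, the \textbf{merging inequality} (Theorem \ref{thm:merge}), is the main technical result.

\paragraph{Main message.}
\emph{Each doubling of the number of frequencies adds $2/3$ to the worst-case error magnification of a real $1$-Lipschitz filter, up to a bounded total correction.}

\medskip
The longer proofs are collected in the appendices.

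\section{Theoretical framework}

We use the setting of \cite[Section 3]{LHBBK}, with real spectra. Let $\cL$ be a self-adjoint operator with discrete spectrum in $L^2(\cM)$. Fix a band $\lambda$. Let $\lambda_1,\ldots,\lambda_N$ be the distinct eigenvalues of $\cL$ in $[-\lambda,\lambda]$, and $P_1,\ldots,P_N$ their eigenprojections. The sum of the corresponding eigenspaces is the \textbf{Paley--Wiener space} $PW(\lambda)$. Let $\DD$ be a self-adjoint operator in the finite-dimensional space $L^2(G)$ of graph signals. \textbf{Sampling} and \textbf{interpolation} are arbitrary linear maps
\[S:PW(\lambda)\to L^2(G),\qquad R:L^2(G)\to PW(\lambda).\]
From now on $\cL$ is restricted to $PW(\lambda)$, so that $g(\cL)=\sum_jg(\lambda_j)P_j$. The \textbf{transferability error of the Laplacian} and the \textbf{consistency error} are
\[\e=\norm{\DD S-S\cL},\qquad \delta=\norm{I-RS}.\]
We put $\norm g_{\cL}=\max_j|g(\lambda_j)|$.

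The entropy of a probability vector $m$ is $H(m)=-\sum_xm_x\log_2m_x$, and $h(p)=H(p,1-p)$. The \textbf{spectral entropy} $H(f)$ of a nonzero signal $f\in PW(\lambda)$ is the entropy of the vector $(\norm{P_jf}^2/\norm f^2)_j$. It is at most $\log_2N$. Last, $\norm\cdot_1$ denotes the trace norm, and $t_+=\max\{t,0\}$.

\section{The sharp transferability inequality}

\subsection{The upper bound}

Denote
\[C_N=\tfrac23\log_2N+2.\]

\begin{theorem}\label{thm:main}
Let $g:\RR\to\RR$ have Lipschitz constant $D$. In the above setting the following hold.
\begin{enumerate}
\item Pointwise bound in $G$: for every nonzero $f\in PW(\lambda)$,
\[\norm{g(\DD)Sf-Sg(\cL)f}\leq\Big(\tfrac13\log_2N+\tfrac13H(f)+2\Big)D\e\norm f.\]
\item Worst-case bound in $G$:
\[\norm{g(\DD)S-Sg(\cL)}\leq C_ND\e.\]
\item Worst-case bound in $\cM$:
\[\norm{g(\cL)-Rg(\DD)S}\leq C_ND\norm R\e+\norm g_{\cL}\,\delta.\]
\end{enumerate}
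For $g:\RR\to\CC$ the same bounds hold with $\frac\pi2D$ in place of $D$.
\end{theorem}

The proof is in Appendix \ref{app:main}. Note that $C_N<\sqrt N$ for all $N\geq27$, and that no restriction is placed on the number of eigenvalues of $\DD$.

\subsection{Optimality}

The next theorem uses the simplest transferability setting, where $\cM$ is itself a graph and $S=R=I$.

\begin{theorem}\label{thm:lower}
Let $N\geq2$ and $C<\frac23\log_2N-\frac13$. There are two positively weighted graphs on the same $N$ vertices, with unnormalized Laplacians $\cL\neq\DD$, and a real filter $g$ with Lipschitz constant $1$, such that
\[\norm{g(\DD)-g(\cL)}>C\norm{\DD-\cL}.\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The two theorems give the sharp form of (\ref{eq:old}), and also of (\ref{eq:AP}) for matrices.

\begin{corollary}
Let $N\geq 2$, and let $\mathcal K_N$ be the least constant such that $\norm{g(A)-g(B)}\leq\mathcal K_N\norm{A-B}$ for all Hermitian $N\times N$ matrices $A,B$ and all real $1$-Lipschitz $g$. Then
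\[-\tfrac13\leq\mathcal K_N-\tfrac23\log_2N\leq2.\]
The least constant that can replace $\sqrt N$ in (\ref{eq:old}) for real filters obeys the same bounds.
\end{corollary}

\subsection{Pairs of graphs and ConvNets}

\begin{corollary}
Let two graphs discretize $\cM$, with operators $\DD_j,S_j,R_j$ and errors $\e_j,\delta_j$, $j=1,2$. For every real filter $g$ with Lipschitz constant $D$,
\[\norm{R_1g(\DD_1)S_1-R_2g(\DD_2)S_2}\leq C_ND\big(\norm{R_1}\e_1+\norm{R_2}\e_2\big)+\norm g_{\cL}(\delta_1+\delta_2).\]
\end{corollary}

\begin{proof}
Compare both operators with $g(\cL)$, using part 3 of Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
In the ConvNet bounds of \cite[Section 4.2]{LHBBK}, the square root of the number of eigenvalues enters only through (\ref{eq:old}). For real filters it can therefore be replaced by $C_N$, where $N$ counts the eigenvalues in the widest band of the network.
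\end{remark}

\section{Tree matrices and the merging inequality}

This section presents the tools behind Theorem \ref{thm:main}.

\subsection{Divided differences as averages of tree matrices}

\begin{definition}
A symmetric matrix $T$ indexed by a finite set $X$ is a \textbf{tree matrix} in either of two cases. The first is that $|X|=1$ and $T=0$. The second is that $X$ splits into nonempty sets $X_1,X_2$, the restrictions of $T$ to $X_1$ and to $X_2$ are tree matrices, and $T$ equals a constant $a\in\{1,-1\}$ on $X_1\times X_2$.
\end{definition}

These are the Seidel matrices of cographs. Negatives and principal submatrices of tree matrices are tree matrices.

The random cuts in the next proof form a one-dimensional Mondrian process \cite{RT}. The general idea of obtaining a multiplier by averaging martingale transforms is well known. See \cite{BB} for Fourier multipliers, and \cite{LZZ} for a use of random dyadic grids with Schur multipliers. What we need is a representation with no loss in the constant.

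\begin{lemma}\label{lem:random}
Let $X\subset\RR$ be finite and let $g:X\to\RR$ be $1$-Lipschitz. There is a random tree matrix $T$ on $X$ with
\[\mathbb E\,T_{xy}=\frac{g(x)-g(y)}{x-y}\qquad\text{for all }x\neq y.\]
\end{lemma}

\begin{proof}
Let $l_j$ be the length of the $j$th gap between consecutive points of $X$, and $s_j\in[-1,1]$ the slope of $g$ across it. Give this gap an exponential clock of rate $l_j$ and a random sign of mean $s_j$, all independent. For $x\neq y$, let $T_{xy}$ be the sign of the gap that rings first among the gaps between $x$ and $y$. Put $T_{xx}=0$. Splitting $X$ at the gap that rings first overall shows, by induction, that $T$ is a tree matrix. Moreover, $\mathbb E\,T_{xy}=\sum l_js_j/\sum l_j$, with both sums over the gaps between $x$ and $y$.
\end{proof}

The next lemma removes the dependence on the size of the graph.

\begin{lemma}\label{lem:rows}
Let $T$ be a tree matrix on $X$, and $\emptyset\neq Y\subset X$. Among the vectors $(T_{xy})_{y\in Y}$, $x\in X\setminus Y$, at most $2|Y|$ are distinct.
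\end{lemma}

\begin{proof}
Let $\mathcal R$ consist of these vectors and the two constant vectors $\pm\mathbf 1$. We show $|\mathcal R|\leq2|Y|$ by induction on $|X|$, the case $|X|=1$ being clear. Let $X_1,X_2,a$ be as in the definition. If $Y$ lies in one part, the other part contributes only $a\mathbf 1$, and the induction hypothesis applies. Otherwise, let $\mathcal R_j$ be the set corresponding to $Y\cap X_j\subset X_j$. Then
\[\mathcal R\subset\big(\mathcal R_1\times\{a\mathbf 1\}\big)\cup\big(\{a\mathbf 1\}\times\mathcal R_2\big)\cup\{-a\mathbf 1\}.\]
The first two sets share the vector $a\mathbf 1$, so $|\mathcal R|\leq|\mathcal R_1|+|\mathcal R_2|$.
\end{proof}

\subsection{The merging inequality}

Joining two trees of weights $p$ and $q$ can increase the weighted trace norm by as much as $2\sqrt{pq}$, which is much larger than $h(p)$ when $q$ is small. In the spirit of Burkholder's method \cite{Bu}, we run the induction on a majorant of the trace norm. Our majorant is the trace norm after an imaginary rank-one perturbation.

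Let $K_1,K_2$ be Hermitian matrices of any sizes, and let $e_1,e_2$ be unit vectors in the respective spaces. For $z\in\CC$ and a complex symmetric $2\times2$ matrix $V$, write
\[M_j(z)=K_j+ze_je_j^*,\qquad M(V)=K_1\oplus K_2+\sum_{j,l=1}^2V_{jl}\,e_je_l^*.\]
Throughout, $0<p<1$ and
\[q=1-p,\qquad k=\sqrt{pq},\qquad b=\frac3{\sqrt8}-i,\qquad V_p=\mat{-ip}{kb}{kb}{-iq}.\]
Note that $|b|^2=17/8$.

\begin{theorem}[Merging inequality]\label{thm:merge}
For all $K_1,K_2,e_1,e_2$ and $p$,
\[\norm{M(V_p)}_1\leq\norm{M_1(-ip)}_1+\norm{M_2(-iq)}_1+\frac{h(p)}{\sqrt2}.\]
\end{theorem}

Equality holds for $p=\frac12$ and the scalars $K_1=K_2=-1/(2\sqrt8)$. The proof is in Appendix \ref{app:merge}.

\begin{proposition}\label{prop:entropy}
Let $T$ be a tree matrix on $X$, let $m$ be a probability vector on $X$, and put $T[m]=(\sqrt{m_xm_y}\,T_{xy})_{x,y}$. Then
\[\norm{T[m]}_1\leq\frac23H(m)+\frac{\sqrt8}3.\]
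\end{proposition}

\begin{proof}
We may delete the points of weight zero. Let $w=(\sqrt{m_x})_x$. We prove by induction that
\begin{equation}\label{eq:ind}
\Big\|\frac3{\sqrt8}T[m]-iww^*\Big\|_1\leq1+\frac{H(m)}{\sqrt2}.
\end{equation}
This suffices, since taking the Hermitian part does not increase the trace norm.

For $|X|=1$ both sides equal $1$. Otherwise, let $X_1,X_2,a$ be as in the definition. Replacing $T$ by $-T$ replaces the matrix in (\ref{eq:ind}) by minus its adjoint, so assume $a=1$. Let $p,q$ be the weights of $X_1,X_2$. Let $T_j$ be the restriction of $T$ to $X_j$, and let $m^j$ and $e_j$ be the normalized restrictions of $m$ and $w$. With $K_1=\frac{3p}{\sqrt8}T_1[m^1]$ and $K_2=\frac{3q}{\sqrt8}T_2[m^2]$, the matrix in (\ref{eq:ind}) is $M(V_p)$. Now apply Theorem \ref{thm:merge}, the induction hypothesis, and the identity $H(m)=h(p)+pH(m^1)+qH(m^2)$.
\end{proof}

\section{Conclusion}

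For real Lipschitz filters, the optimal factor in the transferability inequality is $\frac23\log_2N+O(1)$, with an explicit remainder. It is attained, up to this remainder, when the spectrum clusters like a balanced binary tree and the slope of the filter changes sign from each scale to the next. For complex filters we have not determined the leading coefficient: our bounds place it between $2/3$ and $\pi/3$. It would also be interesting to find the coefficient for a prescribed spectrum, such as that of a sphere or a torus.

\appendix

\section{Proofs of the transferability bounds}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $g$ be real, and normalize $D=1$ and $\norm f=1$. Let $\kappa_l$ and $Q_l$ be the distinct eigenvalues and the eigenprojections of $\DD$. Replacing $\DD$ by $\DD+tI$ and letting $t\to0$, we may assume that $\kappa_l\neq\lambda_j$ for all $l,j$. With $E=\DD S-S\cL$, we have the standard identity
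\[Q_l\big(g(\DD)S-Sg(\cL)\big)P_j=\frac{g(\kappa_l)-g(\lambda_j)}{\kappa_l-\lambda_j}\,Q_lEP_j.\]
Fix a unit vector $u\in L^2(G)$. Put $\alpha_l=\norm{Q_lu}$ and $\beta_j=\norm{P_jf}$, and discard the indices at which these vanish. The matrix $Z_{lj}=\ip{EP_jf}{Q_lu}/(\alpha_l\beta_j)$ represents $E$ between two orthonormal systems, so $\norm Z\leq\e$. Apply Lemma \ref{lem:random} to the union of the two spectra. This gives
\[\big|\ip{(g(\DD)S-Sg(\cL))f}{u}\big|=\Big|\mathbb E\sum_{l,j}W_{lj}Z_{lj}\Big|\leq\e\,\mathbb E\norm W_1,\qquad W_{lj}=\alpha_lT_{\kappa_l\lambda_j}\beta_j.\]

Fix a realization of $T$. In each class of indices $l$ with the same row $(T_{\kappa_l\lambda_j})_j$, keep one index and give it the sum of the weights $\alpha_l^2$ of the class. This does not change $W^*W$, and hence does not change $\norm W_1$. By Lemma \ref{lem:rows}, at most $2N$ rows remain.

Restrict $T$ to the remaining $\kappa_l$ and $\lambda_j$, and let $m=(\alpha_l^2/2,\ \beta_j^2/2)$. The two off-diagonal blocks of $T[m]$ are $W/2$ and $W^*/2$. Deleting the diagonal blocks of a $2\times2$ block matrix does not increase its trace norm. Therefore, by Proposition \ref{prop:entropy},
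\[\norm W_1\leq\norm{T[m]}_1\leq\frac23\Big(1+\frac12\log_2(2N)+\frac12H(f)\Big)+\frac{\sqrt8}3\leq\frac13\log_2N+\frac13H(f)+2.\]
This proves part 1, and part 2 follows from $H(f)\leq\log_2N$. Part 3 follows from
\[g(\cL)-Rg(\DD)S=(I-RS)g(\cL)+R\big(Sg(\cL)-g(\DD)S\big).\]

For complex $g$, the real functions $g_\phi(x)=\int_0^x|g'|\sgn\re(e^{-i\phi}g')$ are $D$-Lipschitz, and
\[g=g(0)+\frac14\int_0^{2\pi}e^{i\phi}g_\phi\,d\phi.\]
Integrating part 1 over $\phi$ gives the factor $\pi/2$. Parts 2 and 3 follow as before. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For $x,y\in\{0,1\}^n$, let $(\Phi_n)_{xy}=(-1)^l$, where $l$ is the length of the longest common prefix of $x$ and $y$. Writing $J$ for an all-ones matrix,
\[\Phi_0=(1),\qquad\Phi_n=\mat{-\Phi_{n-1}}JJ{-\Phi_{n-1}}.\]
The constant vector is an eigenvector of $2^{-n}\Phi_n$. Its eigenvalue satisfies $\theta_0=1$ and $\theta_n=(1-\theta_{n-1})/2\in[0,1]$. The matrix $\Phi_n$ is orthogonally equivalent to $(J-\Phi_{n-1})\oplus(-J-\Phi_{n-1})$. Hence $t_n=2^{-n}\norm{\Phi_n}_1$ satisfies $t_n=t_{n-1}+1-\theta_{n-1}$, and by induction
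\[t_n=\tfrac23n+\tfrac13+\tfrac23\theta_n.\]
Take $n=\lfloor\log_2(N-1)\rfloor$. Then $N\leq2^{n+1}$, so $t_n\geq\frac23\log_2N-\frac13>C$.

For small $\eta>0$ define
\[\lambda_x=1+\sum_{j=1}^nx_j\eta^j,\qquad g(\lambda_x)=\sum_{j=1}^n(-1)^{j-1}x_j\eta^j.\]
Extend $g$ with slope $(-1)^n$ to the interval of radius $\eta^{n+1}$ about each $\lambda_x$. Then extend it linearly between these intervals, and by constants on the two remaining rays. Its Lipschitz constant is $D=1+O(\eta)$. Its matrix $\Phi^\eta$ of divided differences at the points $\lambda_x$, with derivatives on the diagonal, is $\Phi_n+O(\eta)$.

Choose orthonormal vectors $\phi_x\in\RR^N$, $x\in\{0,1\}^n$, orthogonal to the constant vector. Let $\cL$ be a real symmetric matrix that annihilates constants, satisfies $\cL\phi_x=\lambda_x\phi_x$, and has its remaining eigenvalues distinct and in $(1-3\eta,1-2\eta)$. Let $Z$ be a real symmetric orthogonal matrix with $\operatorname{tr}(\Phi_nZ)=\norm{\Phi_n}_1$, and put
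\[\DD=\cL+t\sum_{x,y}Z_{xy}\phi_x\phi_y^*,\qquad t>0.\]
Both $\cL$ and $\DD$ annihilate constants and equal $I-J/N+O(\eta+t)$. For small $\eta,t$ their off-diagonal entries are thus negative, so they are Laplacians of positively weighted complete graphs.

The function $g$ is affine near every eigenvalue of $\cL$. By the Daleckii--Krein formula \cite[Section V.3]{Bh}, the derivative of $g(\DD)$ at $t=0$ is the entrywise product $\Phi^\eta\circ Z$, written in the system $(\phi_x)$. Testing this matrix on the constant vector of $\RR^{2^n}$ gives
\[\lim_{t\to0}\frac{\norm{g(\DD)-g(\cL)}}{\norm{\DD-\cL}}=\norm{\Phi^\eta\circ Z}\geq2^{-n}\operatorname{tr}(\Phi^\eta Z)=t_n+O(\eta).\]
Take $\eta$ small, then $t$ small, and divide $g$ by $D$. \qed

\section{Proof of Theorem \ref{thm:merge}}\label{app:merge}

Denote
\[\mathcal G(p)=\sup\Big(\norm{M(V_p)}_1-\norm{M_1(-ip)}_1-\norm{M_2(-iq)}_1\Big),\]
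where the supremum is over all $K_1,K_2,e_1,e_2$. By the triangle inequality it is at most $2k|b|$. We must show that $\mathcal G(p)\leq h(p)/\sqrt2$, and by symmetry we assume $p\geq\frac12$. After three lemmas, we treat the ranges $p\leq0.59$, $p\geq0.92$ and $0.59\leq p\leq0.92$ in turn. The last range uses the values of an explicit formula at five points, together with a convexity argument.

\subsection{Determinant estimates}

We use the following form of Coulson's integral formula \cite{Co}:
\begin{equation}\label{eq:coulson}
\norm M_1=\frac1\pi\int_0^\infty\ln\det\big(I+\tau^{-2}M^*M\big)\,d\tau.
\end{equation}
It follows from $\int_0^\infty\ln(1+s^2/\tau^2)\,d\tau=\pi s$ for $s\geq0$.

\begin{lemma}\label{lem:det}
For every $\tau>0$ there are $x_j\in\RR$, $y_j\geq\tau$ and $\Pi_j>0$, depending only on $K_j,e_j,\tau$, such that for all $z$ and $V$
\[\det\big(\tau^2+M_j(z)^*M_j(z)\big)=\Pi_j\big(y_j^2+|x_j+z|^2\big),\qquad\det\big(\tau^2+M(V)^*M(V)\big)=\Pi_1\Pi_2\Theta.\]
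Here, with $\zeta_j=x_j+V_{jj}$,
\[\Theta=y_1^2y_2^2+y_2^2|\zeta_1|^2+y_1^2|\zeta_2|^2+2y_1y_2|V_{12}|^2+|\zeta_1\zeta_2-V_{12}^2|^2.\]
If $K_j=0$, then $x_j=0$ and $y_j=\tau$.
\end{lemma}

\begin{proof}
Write $K_j=\mat{\theta_j}{a_j^*}{a_j}{K_j'}$ with respect to $\CC e_j\oplus e_j^\perp$, and put
\[\Pi_j=\det(\tau^2+K_j'^2),\quad x_j=\theta_j-a_j^*K_j'(\tau^2+K_j'^2)^{-1}a_j,\quad y_j=\tau+\tau a_j^*(\tau^2+K_j'^2)^{-1}a_j.\]
We have $\det(\tau^2+M^*M)=\det\mat\tau{iM}{iM^*}\tau$. For $M=M(V)$, eliminate both copies of $e_1^\perp\oplus e_2^\perp$ by a Schur complement, using
\[\mat\tau{iK_j'}{iK_j'}\tau^{-1}=(\tau^2+K_j'^2)^{-1}\mat\tau{-iK_j'}{-iK_j'}\tau.\]
This produces the factor $\Pi_1\Pi_2$ and leaves $\mat Y{iZ}{iZ^*}Y$, where $Y=\diag(y_1,y_2)$ and $Z=\diag(x_1,x_2)+V$. With $\tilde Z=Y^{-1/2}ZY^{-1/2}$, the determinant of this matrix is
\[(y_1y_2)^2\big(1+\operatorname{tr}\tilde Z^*\tilde Z+|\det\tilde Z|^2\big)=\Theta.\]
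The same elimination gives the formula for $M_j(z)$.
\end{proof}

\begin{lemma}\label{lem:free}
Let $V=\mat{-i\mu_1}nn{-i\mu_2}$ with $\mu_j\in\RR$ and $n\in\CC$, and let $\gamma_j\geq\sqrt{\mu_j^2+|n|^2}$. Then
\[\norm{M(V)}_1\leq\norm{M_1(-i\gamma_1)}_1+\norm{M_2(-i\gamma_2)}_1.\]
\end{lemma}

\begin{proof}
Put $A_j=y_j^2+|\zeta_j|^2=x_j^2+y_j^2+\mu_j^2$. Two applications of the Cauchy--Schwarz inequality give
\[\Theta\leq A_1A_2+2|n|^2\big(y_1y_2+|\zeta_1\zeta_2|\big)+|n|^4\leq\big(\sqrt{A_1A_2}+|n|^2\big)^2\leq(A_1+|n|^2)(A_2+|n|^2).\]
Since $A_j+|n|^2\leq y_j^2+|x_j-i\gamma_j|^2$, the claim follows from Lemma \ref{lem:det} and (\ref{eq:coulson}).
\end{proof}

For $c>0$, let $\Gamma(V,c)$ be the supremum of $\norm{M(V)}_1-\norm{M_1(-ic)}_1$ over all $K_1,e_1$, when $K_2=0$.

\begin{lemma}\label{lem:border}
Let $V=\mat{-i\mu}vv{-id}$ with $\mu\geq c>0$, $d\geq0$ and $v\neq0$. Put
\[B=|v|^2,\qquad A=|\mu d+v^2|^2-c^2d^2,\qquad\ell=d\im v^2,\qquad F=\mu^2-c^2+2B.\]
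\begin{enumerate}
\item If $\mu=c$ and $d=0$, then
\[\Gamma(V,c)\leq\frac B{\pi c}\Big(1+\frac\pi2+\arsinh\frac{2c^2}B\Big).\]
\item Let $0<\psi<F$ and $r=\sqrt{c^2+\ell^2/(\psi F)}$. If
\begin{equation}\label{eq:cond}
c^2\psi\geq A+\frac{\ell^2}\psi+r^2\,\frac{(B-\psi)_+}{F-\psi}\big(\sqrt B-\sqrt\psi\big)^2,
\end{equation}
then
\begin{equation}\label{eq:value}
\Gamma(V,c)\leq\sqrt{r^2+d^2+F+2r\sqrt{d^2+\psi}}-r.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=x_1$, $y=y_1$ and $Q=x^2+y^2+c^2$. Since $x_2=0$ and $y_2=\tau$, we have
\[\Theta=(\tau^2+d^2)Q+\Xi,\qquad\Xi=A+(\mu^2-c^2)\tau^2+2\ell x+2B\tau y.\]
By Lemma \ref{lem:det} and (\ref{eq:coulson}),
\begin{equation}\label{eq:ratio}
\norm{M(V)}_1-\norm{M_1(-ic)}_1=\frac1\pi\int_0^\infty\ln\frac{\tau^2+d^2+\Xi/Q}{\tau^2}\,d\tau.
\end{equation}

\emph{Part 1.} By homogeneity assume $c=1$. The argument of the logarithm is at most
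\[\frac{(y+B/\tau)^2+1}{y^2+1}.\]
The maximum of this quotient over all real $y$ is $\exp(2\arsinh\frac B{2\tau})$. So the integral over $(0,1)$ is at most
\[\int_0^12\arsinh\frac B{2\tau}\,d\tau=2\arsinh\frac B2+B\arsinh\frac2B\leq B+B\arsinh\frac2B.\]
For $y\geq\tau\geq1$ the quotient is at most
\[1+\frac{2B}{1+\tau^2}+\frac{B^2}{\tau^2(1+\tau^2)}\leq\exp\frac{2B}{1+\tau^2}.\]
So the integral over $(1,\infty)$ is at most $\pi B/2$.

\emph{Part 2.} We show that
\[\frac\Xi Q\leq\Psi:=\frac{\psi r^2+F\tau^2}{r^2+\tau^2}.\]
Note that $\psi<\Psi<F$ and $\tau^2=r^2(\Psi-\psi)/(F-\Psi)$. Writing $y=\tau+s$ with $s\geq0$,
\begin{align*}
\Psi Q-\Xi&=c^2\psi-A-(r^2-c^2)(\Psi-\psi)+(\Psi x^2-2\ell x)+\big(\Psi s^2-2(B-\Psi)\tau s\big)\\
&\geq c^2\psi-A-\frac{\ell^2(\Psi-\psi)}{\psi F}-\frac{\ell^2}\Psi-\frac{\tau^2(B-\Psi)_+^2}\Psi\\
&\geq c^2\psi-A-\frac{\ell^2}\psi-\frac{\tau^2(B-\Psi)_+^2}\Psi.
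\end{align*}
The last term vanishes unless $\Psi<B$. In that case, since $B<F$,
\[\frac{\tau^2(B-\Psi)^2}\Psi=r^2\,\frac{B-\Psi}{F-\Psi}\Big(B+\psi-\Psi-\frac{B\psi}\Psi\Big)\leq r^2\,\frac{B-\psi}{F-\psi}\big(\sqrt B-\sqrt\psi\big)^2.\]
Hence $\Psi Q\geq\Xi$ by (\ref{eq:cond}). The argument of the logarithm in (\ref{eq:ratio}) is therefore at most
\[\frac{(\tau^2+s_1^2)(\tau^2+s_2^2)}{\tau^2(\tau^2+r^2)},\qquad s_1^2+s_2^2=r^2+d^2+F,\quad s_1s_2=r\sqrt{d^2+\psi}.\]
Positive $s_1,s_2$ with these properties exist because $F>\psi$. So (\ref{eq:ratio}) is at most $s_1+s_2-r$, which is (\ref{eq:value}).
\end{proof}

The last two lemmas combine as follows. Let $0<c<p$. Suppose that $V_p=V'+V''+V'''$, where $V'$ satisfies the hypothesis of Lemma \ref{lem:free} with $\gamma_1=p-c$ and $\gamma_2=q$. Then
\begin{equation}\label{eq:split}
\mathcal G(p)\leq\Gamma(V'',c)+\norm{V'''}_1.
\end{equation}
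To see this, write $M(V_p)$ as a sum of three matrices, by attaching $(1-c/p)K_1\oplus K_2$ to $V'$ and $(c/p)K_1\oplus0$ to $V''$. The first has trace norm at most $(1-c/p)\norm{M_1(-ip)}_1+\norm{M_2(-iq)}_1$. The second has trace norm at most $(c/p)\norm{M_1(-ip)}_1+\Gamma(V'',c)$. The third has trace norm $\norm{V'''}_1$.

\subsection{Nearly balanced weights}

Let $\frac12\leq p\leq0.59$ and $u=(p-q)^2\leq0.0324$. We prove that
\begin{equation}\label{eq:near}
\sqrt8\,\mathcal G(p)\leq t:=2-\tfrac32u.
\end{equation}
This implies the theorem in this range, since
\[1-h(p)=\frac1{\ln2}\sum_{j\geq1}\frac{u^j}{2j(2j-1)}\leq\frac u{2(1-u)\ln2}\leq\frac34u.\]

\paragraph{The scalar case.}
Put $(m_1,m_2)=(p,q)$. For $\xi_1,\xi_2\in\RR$ let
\[z_j=-m_j\Big(\frac{\xi_j}{\sqrt8}+i\Big),\qquad M_0=\mat{z_1}{kb}{kb}{z_2},\qquad\eta=\norm{M_0}_1-|z_1|-|z_2|.\]
The singular values $s_+\geq s_-$ of $M_0$ satisfy $s_+s_-=|\det M_0|$ and
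\begin{equation}\label{eq:sv}
(s_++s_-)^2=|z_1|^2+|z_2|^2+\tfrac{17}4pq+2s_+s_-.
\end{equation}
With $\rho_j=\sqrt{8+\xi_j^2}$, this becomes
\begin{equation}\label{eq:eta}
(\sqrt8\eta)^2+2\sqrt8\eta\,(p\rho_1+q\rho_2)=2pqE,
\end{equation}
where
\begin{align*}
E&=17+\big|(\xi_1+i\sqrt8)(\xi_2+i\sqrt8)-(3-i\sqrt8)^2\big|-\rho_1\rho_2\\
&=17+\sqrt{\rho_1^2\rho_2^2+305+96(\xi_1+\xi_2)-2\xi_1\xi_2}-\rho_1\rho_2.
\end{align*}
The first expression shows that $0\leq E\leq34$.

Put $\xi=(|\xi_1|+|\xi_2|)/2$ and $a=(37+8\xi)/3$. We claim that $E\leq17+a$. We may assume $\xi<7/4$, since otherwise $a\geq17$. The function $96(\xi_1+\xi_2)-2\xi_1\xi_2$ increases in each variable on $[-\frac72,\frac72]^2$, so we may also assume $\xi_j\geq0$. Write $\xi_1\xi_2=\xi^2-s$ with $s\geq0$. Then
\[\rho_1^2\rho_2^2=(8+\xi^2)^2+2s(8-\xi^2)+s^2\geq(8+\xi^2+s/3)^2.\]
As $a\geq3$, the claim follows from
\begin{align*}
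2a\rho_1\rho_2+a^2-(305+192\xi-2\xi^2+2s)&\geq2a(8+\xi^2)+a^2-305-192\xi+2\xi^2\\
&=\tfrac{16}9(\xi-1)^2(25+3\xi)\geq0.
\end{align*}

Next let $w_j=\big(4pq/(3tm_j)\big)^2$, that is,
\[w_{1,2}=\frac{(1\mp\sqrt u)^2}{9(1-3u/4)^2}\leq\frac15.\]
With respect to the weights $m_j$, these numbers have mean $\frac{1-u}{9(1-3u/4)^2}$ and variance $\frac{4u(1-u)}{81(1-3u/4)^4}$. For $u\leq0.0324$ this gives
\[0\leq\sum_jm_j\big(w_j-\tfrac19\big)\leq0.06u,\qquad\sum_jm_j\big(w_j-\tfrac19\big)^2\leq0.06u.\]
By Taylor's formula, $\sqrt{8(1-w)}\geq\frac83-\frac32(w-\frac19)-\frac12(w-\frac19)^2$ on $[0,\frac15]$. Hence
\[\sum_jm_j\sqrt{8(1-w_j)}\geq\tfrac83-0.12u\geq\tfrac83-\tfrac u6.\]
By Cauchy--Schwarz, $\rho_j\geq\sqrt{w_j}\,|\xi_j|+\sqrt{8(1-w_j)}$. Using $4pq=1-u$, we obtain
\[t^2+2t(p\rho_1+q\rho_2)\geq t^2+2t\big(\tfrac83-\tfrac u6\big)+\tfrac{16}3pq\,\xi\geq\tfrac{176}3pq+\tfrac{16}3pq\,\xi=2pq(17+a).\]
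Comparing with (\ref{eq:eta}) shows that $\sqrt8\eta\leq t$ for all $\xi_1,\xi_2$.

\paragraph{Reduction to the scalar case.}
The function $\eta$ is nonnegative, and it tends to $0$ at infinity by (\ref{eq:eta}). At $\xi_1=\xi_2=1$ we have $E=32$, so $\sqrt8\eta=\sqrt{9+64pq}-3\geq8pq$. Thus $\eta$ attains its maximum. Fix a maximizer, at which $\eta\geq\sqrt8pq$. It remains to show that $\mathcal G(p)\leq\eta$.

By (\ref{eq:sv}), for $\{j,l\}=\{1,2\}$,
\[2(s_+-|z_j|)(s_--|z_j|)=\eta^2+2\eta|z_l|-\tfrac{17}4pq\geq pq\big(8pq+2\sqrt8q-\tfrac{17}4\big)>0.\]
Here we used $|z_l|\geq q$, and that the last bracket decreases in $p$ and exceeds $0.004$ at $p=0.59$. Since $s_+\geq|z_j|$, we conclude that $s_->|z_j|$ for $j=1,2$.

In particular $M_0$ is invertible. Its unitary polar factor $U$ is symmetric because $M_0$ is, and the derivative of $\norm{M_0}_1$ with respect to $\re z_j$ is $\re U_{jj}$. At the maximizer, therefore,
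\[\re U_{jj}=\re z_j/|z_j|.\]
Put $X=\diag(\re z_1,\re z_2)$. Then
\[V_p=(s_-U-X)+(M_0-s_-U),\qquad\norm{M_0-s_-U}_1=s_+-s_-.\]
We apply Lemma \ref{lem:free} to $s_-U-X$, after absorbing the real parts of its diagonal entries into $K_1,K_2$. The parameters are $\mu_j=-s_-\im U_{jj}$, $n=s_-U_{12}$ and
\[\gamma_j=\sqrt{\mu_j^2+|n|^2}=s_-\sqrt{1-(\re U_{jj})^2}=s_-m_j/|z_j|.\]
Since $z_j-\re z_j=-im_j$ and $s_->|z_j|$, we get
\[\norm{M(s_-U-X)}_1\leq\sum_j\Big\|M_j\Big(s_-\frac{z_j}{|z_j|}-\re z_j\Big)\Big\|_1\leq\sum_j\Big(\norm{M_j(-im_j)}_1+s_--|z_j|\Big).\]
Adding $s_+-s_-$ gives $\mathcal G(p)\leq s_++s_--|z_1|-|z_2|=\eta$. This proves (\ref{eq:near}).

\subsection{Very unbalanced weights}

Let $q\leq0.08$. Put $c=p-q$ and $d_0=0.2055$. We use (\ref{eq:split}) with
\[V'=q\mat{-i(1-d_0)}{b/2+id_0}{b/2+id_0}{-i(1-d_0)},\qquad V'''=-id_0q\mat1111,\]
\[V''=\mat{-ic}{(k-q/2)b}{(k-q/2)b}0.\]
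This is allowed, since $(1-d_0)^2+\frac9{32}+(\frac12-d_0)^2<1$.

Let $\kappa=(k-q/2)^2/(qc)$. For $q\leq0.08$ we have $\sqrt p\geq1-0.511q$ and $0.28-1.25\sqrt q+0.929q>0$. Therefore
\begin{equation}\label{eq:kappa}
1-\kappa=\sqrt q\;\frac{\sqrt p-\frac54\sqrt q}{1-2q}\geq0.72\sqrt q.
\end{equation}
In part 1 of Lemma \ref{lem:border} we have $B/c=17\kappa q/8$, and $\beta:=B/c^2\leq2.6q$. Put $L=\ln(1/q)$. The inequalities $\arsinh(2/\beta)\leq\ln(4/\beta)+\beta^2/16$ and $\ln c\leq-2q-2q^2$ give
\[1+\frac\pi2+\arsinh\frac2\beta\leq L+3.2034-2q-\ln\kappa,\]
because $1+\frac\pi2+\ln\frac{32}{17}<3.2034$. Now use $\norm{V'''}_1=0.411q$, $\frac{17}{8\pi}<0.6765$, $-\kappa\ln\kappa\leq1-\kappa$ and (\ref{eq:kappa}):
\begin{align*}
\mathcal G(p)/q&\leq0.411+0.6765\big(1+\kappa(L+2.2034-2q)\big)\\
&\leq0.411+0.6765\big(L+3.2034-2q-0.72\sqrt q\,(L+2.04)\big).
\end{align*}
On the other hand, $-p\ln p\geq q-0.52q^2$, so $h(p)/(\sqrt2q)\geq1.0201(L+1-0.52q)$. Subtracting,
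\[\frac1q\Big(\frac{h(p)}{\sqrt2}-\mathcal G(p)\Big)\geq\Sigma(q):=0.3436L-1.5581+0.82q+0.487\sqrt q\,(L+2.04).\]
Since $\sqrt q\,L\leq2/e$, on $(0,0.08]$ we have
\[q\Sigma'(q)=-0.3436+0.82q+0.2435\sqrt q\,(L+0.04)<0.\]
Finally, $\Sigma(0.08)>0.004$. This proves the theorem for $p\geq0.92$.

\subsection{Intermediate weights}

\paragraph{Five values of $p$.}
Given parameters $\nu$ and $c$, put
\[n=\nu(\sqrt2-i),\qquad\mu_1=\sqrt{(p-c)^2-3\nu^2},\qquad\mu_2=\sqrt{q^2-3\nu^2}.\]
Let $V'$ be the corresponding matrix of Lemma \ref{lem:free}. It is admissible in (\ref{eq:split}), since $|n|^2=3\nu^2$. Take $V'''=0$. Then $V''=V_p-V'$ is the matrix of Lemma \ref{lem:border} with
\[\mu=p-\mu_1,\qquad d=q-\mu_2,\qquad v=\sqrt2\big(\tfrac34k-\nu\big)-i(k-\nu).\]
Table \ref{tab:cert} lists five choices of $p,\nu,c,\psi$. These four numbers are exact, and the other entries are rounded values of the formulas above. In each column $\mu>c$, $\psi<F$, and (\ref{eq:cond}) holds. Hence $\mathcal G(p)$ is bounded by the right-hand side of (\ref{eq:value}).

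\begin{table}[ht]
\centering
\begin{tabular}{l|lllll}
$p$&0.66&0.76&0.85&0.90&0.92\\
$\nu$&0.174&0.121&0.074&0.048&0.037\\
$c$&0.297&0.49&0.66&0.76&0.80\\
$\psi$&0.3042&0.1371&0.0651&0.0380&0.0294\\ \hline
$\mu$&0.45766&0.58977&0.70974&0.78736&0.81855\\
$d$&0.18261&0.12305&0.07208&0.04443&0.03211\\
$B$&0.15555&0.17314&0.15525&0.12616&0.11032\\
$A$&0.024211&0.029542&0.023944&0.015941&0.012229\\
$|\ell|$&0.028062&0.021233&0.011184&0.005605&0.003543\\
$F$&0.43235&0.45401&0.37863&0.29466&0.25065\\
$r$&0.30691&0.49734&0.66383&0.76184&0.80106\\ \hline
left side of (\ref{eq:cond})&0.026833&0.032918&0.028358&0.021949&0.018816\\
right side of (\ref{eq:cond})&0.026800&0.032889&0.028309&0.021888&0.018715\\
right side of (\ref{eq:value})&0.65043&0.55366&0.42084&0.32521&0.28193
\end{tabular}
\caption{Five applications of part 2 of Lemma \ref{lem:border}.}
\label{tab:cert}
\end{table}

\paragraph{Between these values.}
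We first show that $\mathcal G(p)-2|b|\sqrt{pq}$ is convex. In the definition of $\mathcal G$, replace $K_1,K_2$ by $pK_1,qK_2$, which does not change the supremum. Treat $k$ for a moment as an independent variable. The two subtracted norms are then affine in $p$, so the expression under the supremum is jointly convex in $(p,k)$. It is also $2|b|$-Lipschitz in $k$. After subtracting $2|b|k$, it is jointly convex and nonincreasing in $k$. Substituting the concave function $k=\sqrt{pq}$ gives a convex function of $p$, and taking the supremum preserves convexity.

Let $\sigma(p)=h(p)/\sqrt2-\mathcal G(p)$, and define $\omega>0$ by
\[2\omega(p)^2=\frac{d^2}{dp^2}\Big(\frac{h(p)}{\sqrt2}-2|b|\sqrt{pq}\Big)=\frac{|b|}{2(pq)^{3/2}}-\frac1{\sqrt2\,pq\ln2}.\]
The right-hand side is a positive increasing function of $(pq)^{-1/2}\geq2$, so $\omega$ increases on $[\frac12,1)$. Hence $\sigma(p)-\omega(p_1)^2p^2$ is concave on any interval $[p_0,p_1]\subset[\frac12,1)$. If $\sigma(p_0),\sigma(p_1)\geq0$ and $p=(1-s)p_0+sp_1$ with $0\leq s\leq1$, then
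\begin{align*}
\sigma(p)&\geq(1-s)\sigma(p_0)+s\sigma(p_1)-s(1-s)\,\omega(p_1)^2(p_1-p_0)^2\\
&\geq s(1-s)\Big[\big(\sqrt{\sigma(p_0)}+\sqrt{\sigma(p_1)}\big)^2-\omega(p_1)^2(p_1-p_0)^2\Big].
\end{align*}
So $\sigma\geq0$ on the whole interval provided that
\begin{equation}\label{eq:gap}
\sqrt{\sigma(p_0)}+\sqrt{\sigma(p_1)}\geq\omega(p_1)(p_1-p_0).
\end{equation}
From (\ref{eq:near}) at $p=0.59$ and from Table \ref{tab:cert}, we have the following bounds.
\[
\begin{array}{l|llllll}
p&0.59&0.66&0.76&0.85&0.90&0.92\\ \hline
\mathcal G(p)\leq&0.68993&0.6505&0.5537&0.4209&0.3253&0.2820\\
h(p)/\sqrt2\geq&0.69048&0.6539&0.5621&0.4312&0.3316&0.2843\\
\sqrt{\sigma(p)}\geq&0.023&0.058&0.091&0.101&0.079&0.047\\
\omega(p)\leq&&1.08&1.38&2.01&2.80&3.37
\end{array}
\]
On the five consecutive intervals, the left side of (\ref{eq:gap}) is at least
\[0.081,\quad0.149,\quad0.192,\quad0.180,\quad0.126,\]
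and the right side is at most
\[0.076,\quad0.138,\quad0.181,\quad0.140,\quad0.068.\]
Thus $\sigma\geq0$ on $[0.59,0.92]$, which completes the proof of Theorem \ref{thm:merge}. \qed

\end{document}
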